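# The Sample Complexity of Equilibrium Selection in Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A general-sum Markov game usually has many equilibria, and standard learning guarantees promise only one of them. We ask how many episodes are needed to learn the best one. The answer depends on what the players may condition on.

Consider a game with $S$ states, $A$ joint actions and horizon $H$. The goal is an $\epsilon$-approximate Nash equilibrium whose welfare is within $\epsilon$ of the best equilibrium. We show that, up to logarithmic factors, the minimax number of episodes is $H^3SA/\epsilon^2$ multiplied by

- $S$ for Markov policies,
- $\min\{S,H/\epsilon\}$ for history-dependent policies,
- $1$ for history-dependent policies with a public coin.

The largest policy class is thus the cheapest to learn, and costs no more than a single-agent problem. Our upper bounds use reward-free exploration and recover the whole set of achievable payoffs and deviation payoffs, with a policy for each point. They also hold for correlated and coarse correlated equilibria.

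## 1 Introduction

We study multi-agent reinforcement learning (RL) in general-sum Markov games. In a zero-sum game all equilibria have the same value, so any of them will do. In a general-sum game one equilibrium may be far better than another for every player. A learner that coordinates the players would therefore like to choose among them.

Model-based methods seem suited to this task, since one can estimate the game once and then search the estimate. Liu, Yu, Bai and Jin (2021) prove that after $\tilde O(H^4S^2A/\epsilon^2)$ reward-free episodes of their algorithm Multi-VI-Zero, *every* equilibrium of the estimated game is an approximate equilibrium of the true game. Their argument is uniform over policies, which permits such a search. The uniformity also costs a factor $S$ that is absent from their zero-sum bounds. This raises the following question:

> *How many episodes does it take to choose an equilibrium, rather than just to find one?*

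We determine the minimax rate for three standard policy classes (Table 1).

**Table 1.** Episodes needed to learn an $\epsilon$-optimal Nash equilibrium (Definition 2). Each entry is both an upper and a lower bound, up to logarithmic factors.

| Policies may depend on | Sample complexity |
|---|---|
| the current state | $H^3S^2A/\epsilon^2$ |
| past states and actions | $H^3SA\min\{S,H/\epsilon\}/\epsilon^2$ |
| past states, actions and public coins | $H^3SA/\epsilon^2$ |

Our contributions are as follows.

- We give one reward-free algorithm that attains all three rates (Section 3). It learns the entire region of payoffs and deviation payoffs, so the selection criterion can be chosen afterwards. With public coins it saves a factor $S$ over uniform policy evaluation.
- We prove that selecting a Markov equilibrium needs a number of episodes quadratic in $S$ (Section 4). This holds with two players and a single known reward function.
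- We prove that, without a public coin, the dependence on accuracy is $\epsilon^{-3}$ when $S\ge H/\epsilon$ (Section 4). A coin carries no information about the game, yet it changes the exponent of $\epsilon$.

### 1.1 Related work

**Learning equilibria.** Liu et al. (2021) give finite-sample guarantees for general-sum Markov games. Jin et al. (2021) and Song et al. (2022) avoid the joint action space for correlated and coarse correlated equilibria. These results do not control the welfare of the output. Bai et al. (2021) study the related problem of learning Stackelberg equilibria.

**Equilibrium payoff sets.** Set-valued dynamic programming with promised values is due to Abreu et al. (1990). MacDermed and Isbell (2009) and Gan and Majumdar (2025) develop it for known stochastic games. The closest learning result is by Gan et al. (2023), who combine value sets with reward-free exploration in principal–agent problems and obtain bounds polynomial in the model size. Fudenberg and Maskin (1991) show that public randomization is dispensable for the folk theorem. Our results show that it matters for learning.

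**Reward-free learning.** Following Jin et al. (2020), Ménard et al. (2021) evaluate all Markov policies with $\tilde O(H^3S^2A/\epsilon^2)$ episodes. Applied to joint actions, this already gives the upper bound in the first row of Table 1. We know of no better earlier bound for any row, and of no earlier lower bound beyond the single-agent one (Domingues et al., 2021).

Leading terms linear in $S$ are known for finitely many single-agent tasks (Zhang, Ma and Singla, 2020; Li et al., 2023; Ridel and Cohen, 2026; Chen and Zhang, 2026) and for low-dimensional reward families (Wu et al., 2021). Those problems have no incentive constraints.

**Techniques.** Our exploration uses the stages of Zhang, Zhou and Ji (2020), and our error analysis uses the law of total variance as in Azar et al. (2017). Our rounding builds on the Shapley–Folkman lemma (Starr, 1969), generic liftings (Huber and Sturmfels, 1995) and exponential potentials for vector balancing (Spencer, 1977). Our lower bounds combine the waiting-state tree of Domingues et al. (2021) with moment matching (Lepski et al., 1999; Cai and Low, 2011).

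## 2 Preliminaries

An episodic Markov game has $m$ players, horizon $H$, a set $\mathcal S$ of $S$ states and a fixed initial state $s_1$. Player $i$ has $A_i\ge2$ actions. The joint action set $\mathcal A$ has size $A=\prod_iA_i$, so $m\le\log_2A$.

The rewards $r_{h,i}(s,a)\in[0,1]$ are known at planning time. The transition kernel $P=(P_h)_{h\le H}$ is unknown. The learner controls all players during its episodes.

For a kernel $p$ and a function $v$ on $\mathcal S$, write $p_hv(s,a)=\sum_{s'}p_h(s'|s,a)v(s')$. When the triple $(h,s,a)$ is clear, we write $pv$, $\mathrm{Var}_p(v)$ and $\mathrm{sd}_p(v)$. The letters $C$ and $c$ denote positive absolute constants that may change between uses.

**Solution concepts.** A solution concept specifies a set $\mathcal X\subseteq\Delta(\mathcal A)$ of stage distributions. It also specifies, for each player, a set $\Phi_i$ of maps from her action set to itself.

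- Nash equilibrium: product distributions and constant maps.
- Coarse correlated equilibrium (CCE): all distributions and constant maps.
- Correlated equilibrium (CE): all distributions and all maps.

We write $\phi\diamond x$ for the law of $a\sim x$ after $a_i$ is replaced by $\phi(a_i)$.

**Policy classes.** At each step a policy chooses an element of $\mathcal X$.

- In $\Pi^{\rm M}$, the choice depends on $(h,s_h)$.
- In $\Pi^{\rm H}$, it depends on $(s_1,a_1,\dots,s_h)$, where the $a_t$ are the joint actions actually played.
- In $\Pi^{\rm P}$, it also depends on independent uniform coins $\omega_1,\dots,\omega_h\in[0,1]$. Everyone sees $\omega_h$ after $s_h$ and before acting.

Let $V_i(\pi)$ be player $i$'s expected total reward. Let $V_i^\dagger(\pi)$ be the most she can obtain by applying, at every step, a map in $\Phi_i$ chosen from the public history. Put $\mathrm{Gap}(\pi)=\max_i(V_i^\dagger(\pi)-V_i(\pi))$. For Markov policies this agrees with the definitions of Liu et al. (2021).

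**Learning objective.** Fix a solution concept and a class $\Pi$, and let $d=2m$.

**Definition 1 (Value region).** Let $J^p(\pi)=(V_1,\dots,V_m,V_1^\dagger,\dots,V_m^\dagger)\in[0,H]^d$, computed under kernel $p$. The value region is $\mathcal R(p)=\{J^p(\pi):\pi\in\Pi\}$.

**Definition 2 ($\epsilon$-optimal equilibrium).** The welfare of $\pi$ is $\frac1m\sum_iV_i(\pi)$. Let $\mathrm{OPT}$ be the largest welfare of a policy in $\Pi$ with $\mathrm{Gap}\le0$. A policy $\pi\in\Pi$ is an $\epsilon$-optimal equilibrium if $\mathrm{Gap}(\pi)\le\epsilon$ and its welfare is at least $\mathrm{OPT}-\epsilon$.

**Bellman equations.** View $r_h(s,a)$ as a vector in $\mathbb R^d$ by listing the players' rewards twice. For $x\in\mathcal X$, put $D_i(x)=\{x\}$ and $D_{m+i}(x)=\{\phi\diamond x:\phi\in\Phi_i\}$. For $q:\mathcal A\to\mathbb R^d$, define
$$F_x(q)_j=\max_{y\in D_j(x)}\mathbb E_{a\sim y}\,q_j(a).$$
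A *selection* of a family of sets $R(s)$ is a function $f$ with $f(s)\in R(s)$ for all $s$. Let $\mathcal R^p_h(s)$ be the value region of the game started at $(h,s)$, with $\mathcal R^p_{H+1}(s)=\{0\}$. For $\Pi^{\rm H}$,
$$\mathcal R_h^p(s)=\big\{F_x(q):\ x\in\mathcal X,\ \ q(a)=(r_h+p_hf^a)(s,a),\ \ f^a\text{ a selection of }\mathcal R^p_{h+1}\big\}.\tag{1}$$
For $\Pi^{\rm P}$, the right side is replaced by its convex hull. Appendix A gives the justification.

## 3 Learning the Value Region

### 3.1 Algorithm description

Let $\delta$ be the failure probability, and let $\iota=C\log(HSAK/\delta)$ for a sufficiently large $C$. The first part of the algorithm explores without rewards.

> **Algorithm 1 (Exploration, $2K$ episodes).** Split the visits to each triple $(h,s,a)$ into consecutive stages of lengths $l_i=\lceil(1+1/H)^i\rceil$, $i\ge1$.
>
> 1. Initialize $Q_h(s,a)=1$. Throughout, $U_h(s)=\max_aQ_h(s,a)$ and $U_{H+1}=0$.
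> 2. For $k=1,\dots,K$, play a policy $\pi^k$ that is greedy for $Q$. Record $U_{h+1}(s_{h+1})$ at each visited triple. After the episode, update each triple that has just completed a stage $i$:
> $$Q_h(s,a)\leftarrow\min\{Q_h(s,a),\ \text{mean of that stage's records}+2\iota/l_i\}.$$
> 3. For each triple, let $N$ be its number of visits. Set $n=\lfloor N/8\rfloor$ if $N\ge10\iota$, and $n=0$ otherwise. Let $\widetilde P$ be the empirical law of its first $n$ successors.
> 4. Play $\pi^1,\dots,\pi^K$ again. Let $\widehat P$ be the empirical law of the first $n$ successors of each triple in these new episodes.
>
> An estimate is set to the uniform law if $n=0$ or too few samples are available.

The second part turns a point of $\mathcal R(p)$ into a policy. The learner uses $p=\widehat P$. The analysis also uses $p=P$.

> **Algorithm 2 (Promise policy for $w\in\mathcal R(p)$).** Set $w_1=w$. At step $h$, given the promise $w_h\in\mathcal R_h^p(s_h)$:
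>
> 1. Using (1), write $w_h=F_x(q)$. In $\Pi^{\rm P}$, write $w_h$ as a finite mixture of such points and let the coin choose one.
> 2. Play $x$ and observe the joint action $a$.
> 3. **Round** $f^a$ to a selection $g$ from a small family, with $pg\approx pf^a$ (specified in Appendix B.4).
> 4. Observe $s_{h+1}$ and promise $w_{h+1}=g(s_{h+1})$.

For $\Pi^{\rm M}$ we return any Markov policy with $J^p(\pi)=w$. This is a promise policy without rounding, in which $g=f^a$ is the policy's own vector of values at step $h+1$.

#### 3.1.1 Overview of techniques

**Only the mean of a promise matters.** A selection $f^a$ has a separate value at each of the $S$ successors, so optimizing over it can overfit $\widehat P$. However, (1) depends on $f^a$ only through the $d$ numbers $pf^a$. A policy that remembers its last state and action may therefore substitute any selection with the same mean. A Markov policy cannot do this, because one selection must serve all states and actions.

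**A uniform Shapley–Folkman lemma.** With a public coin the sets $\mathcal R^p_{h+1}(s')$ are convex. We construct a family of $\exp(\tilde O(d^2))$ selections that approximately realizes every achievable mean under *every* distribution. The family does not depend on the samples at step $h$, so a union bound over it is cheap.

**Rounding without a coin.** For nonconvex sets, we keep $f^a$ at the $\tilde O(H/\epsilon)$ most influential successors and round elsewhere. Two further ideas give the correct power of $H$. We make each rounding error proportional to the standard deviation of the new promise. We also choose each rounding to offset the errors accumulated along the history, so that the errors add in squares.

### 3.2 Theoretical guarantees

**Theorem 3 (Learning the value region).** *Fix any of the three solution concepts, and let $\epsilon\in(0,1]$. Put*
$$\kappa=S\ \text{ for }\Pi^{\rm M},\qquad\kappa=\min\{S,m^4H/\epsilon\}\ \text{ for }\Pi^{\rm H},\qquad\kappa=m^2\ \text{ for }\Pi^{\rm P}.$$
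*If $K\ge C\kappa H^3SA\iota^3/\epsilon^2$, then with probability at least $1-\delta$:*

- *$\mathcal R(\widehat P)$ and $\mathcal R(P)$ are within Hausdorff distance $\epsilon$ in the sup norm.*
- *For every $w\in\mathcal R(\widehat P)$, Algorithm 2 gives $\pi\in\Pi$ with $\|J^P(\pi)-w\|_\infty\le\epsilon$.*

Since $m\le\log_2A$, the powers of $m$ are logarithmic factors. The proof is in Appendix B.

**Corollary 4 (Equilibrium selection).** *An $\epsilon$-optimal equilibrium can be learned in $\tilde O(\kappa H^3SA/\epsilon^2)$ episodes.*

*Proof.* Apply Theorem 3 with accuracy $\epsilon/4$. Maximize welfare over those $w\in\mathcal R(\widehat P)$ with $\max_i(w_{m+i}-w_i)\le\epsilon/2$. This set contains a point within $\epsilon/4$ of the value vector of an optimal equilibrium. The policy for the maximizer therefore has gap at most $\epsilon$ and welfare at least $\mathrm{OPT}-\epsilon/2$. ∎

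The same argument applies simultaneously to all objectives that are 1-Lipschitz in the sup norm. Examples are one player's payoff, the minimum payoff, and negative welfare, which selects a worst equilibrium. Since exploration ignores rewards, a union bound extends the guarantee to finitely many reward functions at polylogarithmic cost.

## 4 Lower Bounds

**Theorem 5 (Lower bounds for selection).** *Let $S\ge C$, $H\ge C\log S$, $A_1,A_2\ge2$ and $\epsilon\in(0,1]$. Suppose an algorithm knows the rewards and uses at most $K$ episodes. Suppose it outputs an $\epsilon$-optimal equilibrium with probability at least $3/4$ in every two-player game of this size.*

1. *For $\Pi^{\rm M}$ and any of the three concepts, $K\ge cH^3S^2A/(\epsilon^2\log S)$.*
2. *For $\Pi^{\rm H}$, Nash equilibrium and $A_2=2$, we have $K\ge c\kappa_0H^3SA/(\epsilon^2\log^2\kappa_0)$, where $\kappa_0=\min\{S,H/\epsilon\}$.*
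3. *For $\Pi^{\rm P}$ and any of the three concepts, $K\ge cH^3SA/\epsilon^2$.*

The proof is in Appendix C. Part 3 is the familiar single-agent bound.

**Why Markov policies are expensive.** A Markov policy forgets whether a player worked or shirked, and can reward her only through the next state. Whether work can be sustained then depends on the total variation distance between two transition laws. Estimating this distance takes nearly $S$ times as many samples as estimating one mean.

**Why the coin matters.** Suppose two players will cooperate only if a prize is divided in a narrow range of proportions. With a coin they can use any proportion. Without one they must find a set of next states with the right total probability. This is hardest when there are about $H/\epsilon$ such states.

The extra factors in parts 1 and 2 come from selection. They disappear if any equilibrium is acceptable (Remark 11).

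## 5 Conclusion

Choosing an equilibrium costs no more than single-agent learning when the players have memory and a public coin. Removing the coin costs a factor $\min\{S,H/\epsilon\}$, and removing memory as well raises this factor to $S$.

Our results are statistical, and we make no claim about the running time of planning with (1). The middle lower bound is for Nash equilibrium when one player has two actions. When all action sets are large, the players can generate lotteries through their own play, and we do not know whether the $\epsilon^{-3}$ term must still scale with $\prod_iA_i$.

## A Bellman Equations for Value Regions

A *$j$-play* of $\pi$ draws each joint action from an adaptively chosen member of $D_j(x)$, where $x$ is the distribution prescribed by $\pi$. By definition, $J_j^p(\pi)$ is the largest value of $\mathbb E_p\sum_hr_{h,j}$ over $j$-plays.

By backward induction, the value vector at a history is $F_x(q)$, where $f^a(s')$ is the value vector after $(a,s')$. Continuation policies after different pairs $(a,s')$ can be chosen independently, which gives (1). A public coin averages such points, which gives the convex hull.

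By induction, each $\mathcal R^p_h(s)$ is a nonempty compact subset of $[0,H-h+1]^d$. The Markov region is also compact, as a continuous image of a compact set of policies.

## B Proof for Section 3 – Learning the Value Region

We generate the replay in Algorithm 1 from independent lists of successors, one for each triple. In the analysis, $\widehat P$ is defined from the first $n$ entries of each list. This agrees with the algorithm whenever the replay collects enough samples. Given the first $K$ episodes, the rows of $\widehat P$ are independent. We use the convention $1/0=\infty$.

### B.1 Exploration

**Lemma 6 (Coverage).** *With probability at least $1-\delta/2$, the replay collects at least $n$ samples of every triple, and the following holds. For both $p\in\{P,\widehat P\}$ and every adaptive rule for choosing joint actions,*
$$\mathbb E_p\min\Big\{1,\sum_{h=1}^H\frac H{n_h(s_h,a_h)}\Big\}\le u:=\frac{CH^2SA\iota^2}K.$$

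*Proof.* Each concentration bound below fails with probability at most $e^{-\iota}$, and we take a union bound over triples and stages. Write $U^k$ for the values during episode $k$, and $U,Q$ for the final values.

*Step 1: the final value is small.* We have $l_1=2$ and $l_{i+1}\le(1+1/H)l_i+1$. So the $Q$-values at the visits in stage $i+1$ of a triple sum to at most
$$(1+1/H)\cdot(\text{sum of the records of stage }i)+4\iota+1.$$
Each triple has $O(H\iota)$ stages. Since the policies are greedy,
$$\sum_kU_h^k(s_h^k)\le(1+1/H)\sum_kU^k_{h+1}(s^k_{h+1})+CHSA\iota^2.$$
Unrolling over $h$, and using that $U^k$ decreases in $k$, gives $U_1(s_1)\le CH^2SA\iota^2/K$.

*Step 2: the final value controls all policies.* Let $X_1,\dots,X_{l_i}$ be the records of one stage. The product of the ratios $e^{-X_t}/\mathbb E[e^{-X_t}\mid\text{past}]$ is a martingale with mean one. By Markov's inequality,
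$$\sum_t-\log\mathbb E[e^{-X_t}\mid\text{past}]\le\sum_tX_t+\iota.$$
By monotonicity of $U^k$, each term on the left is at least $-\log P_he^{-U_{h+1}}(s,a)$.

If $Q_h(s,a)<1$, its value was set by a stage with $l_i>2\iota\ge4$. In that case $N\ge l_1+\dots+l_i\ge H(l_i-2)\ge Hl_i/2$. With $b=H\iota/(2N)$, we obtain
$$Q_h(s,a)\ge b_h(s,a)-\log P_he^{-U_{h+1}}(s,a).$$
Backward induction now shows that, from any history at step $h$,
$$\mathbb E_P\exp\Big(-\min\Big\{1,\sum_{t\ge h}b_t\Big\}\Big)\ge e^{-U_h(s_h)}.$$
Indeed, condition on the action. If $Q_h=1$ the bound is trivial. Otherwise use $\min\{1,b+X\}\le b+\min\{1,X\}$ and the preceding display. Since $x/2\le1-e^{-x}\le x$ on $[0,1]$, we conclude that $\mathbb E_P\min\{1,\sum_hb_h\}\le2U_1(s_1)$.

*Step 3: the replay.* For a fixed triple, let $\mu=\sum_k\Pr(\pi^k\text{ visits it})$. Martingale Chernoff bounds give $N\le2\mu+\iota$ and at least $\mu/2-\iota$ visits in the replay. The latter is at least $N/8$ when $N\ge10\iota$.

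Put $\lambda=2H\iota/n$. If $N\ge10\iota$, then $\lambda\le64b$. Otherwise $64b\ge1$. Hence $\min\{1,\sum_h\lambda_h\}\le64\min\{1,\sum_hb_h\}$.

*Step 4: the empirical kernel.* Define $Y^p_{H+1}=0$ and
$$Y_h^p(s)=\max_a\big(1-e^{-\lambda_h}+e^{-\lambda_h}\,p_hY^p_{h+1}\big)(s,a).$$
Then $Y_1^p(s_1)$ is the largest possible value of $\mathbb E_p[1-e^{-\sum_h\lambda_h}]$. Steps 2 and 3 give $Y_1^P(s_1)\le128U_1(s_1)$.

The function $Y^P$ is determined before the replay. When $n\ge1$, a Chernoff bound therefore gives
$$\widehat P_hY^P_{h+1}\le(1+1/H)P_hY^P_{h+1}+\lambda_h/2.$$
Let $\alpha_h=2(1+1/H)^{H+1-h}$. Using $\lambda e^{-\lambda}\le1-e^{-\lambda}$ and $1+\alpha_{h+1}/2\le\alpha_h$, induction yields $Y_h^{\widehat P}\le\alpha_hY_h^P\le2eY_h^P$. Finally, $\min\{1,\sum_hH/n_h\}\le2(1-e^{-\sum_h\lambda_h})$. ∎

### B.2 Small families of selections

The family in the next lemma is chosen before the weights.

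**Lemma 7 (Uniform Shapley–Folkman).** *Let $W(s)\subset\mathbb R^D$, $s\in\mathcal S$, be nonempty sets with at most $M$ points each. There is a family $\mathcal G_0$ of at most $(2SM^2+1)^D$ selections with the following property. For all weights $p\ge0$ and every selection $f$, there are $g_0\in\mathcal G_0$, a set $T$ of at most $D$ states, and points $y(s)\in\operatorname{conv}W(s)$ such that*
$$\sum_sp(s)f(s)=\sum_{s\notin T}p(s)g_0(s)+\sum_{s\in T}p(s)y(s).$$

*Proof.* Given heights $\chi(s,w)$ and $z\in\mathbb R^D$, let $W_z(s)$ be the set of maximizers of $\langle z,w\rangle+\chi(s,w)$ over $W(s)$.

Choose the heights so that, for every $z$, at most $D$ states have a tie. Independent Gaussian heights have this property almost surely. Indeed, ties between specified pairs of points at $D+1$ distinct states give $D+1$ linear equations in $z$, whose right side has a density in $\mathbb R^{D+1}$. There are only finitely many such systems.

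Let $\mathcal G_0$ consist of the selections $s\mapsto$ (first element of $W_z(s)$), over all $z$. Each is determined by the signs of at most $SM^2$ affine functions of $z$. An arrangement of $B$ hyperplanes in $\mathbb R^D$ has at most $\sum_{i\le D}2^i\binom Bi\le(2B+1)^D$ faces. This gives the size bound.

Given $p$ and $f$, maximize $\sum_sp(s)\mathbb E_{w\sim\nu_s}\chi(s,w)$ over distributions $\nu_s$ on $W(s)$, subject to $\sum_sp(s)\mathbb E_{\nu_s}w=\sum_sp(s)f(s)$. This linear program is feasible and bounded. Let $z$ be an optimal multiplier for the constraint. By duality, an optimal $\nu_s$ is supported on $W_z(s)$ whenever $p(s)>0$. Take $T$ to be the tied states and $y(s)=\mathbb E_{\nu_s}w$. ∎

**Lemma 8 (Rounding).** *Let $R(s)\subseteq[0,H]^d$, $s\in\mathcal S$, be nonempty and compact.*

**(a)** *If the sets are convex, there is a family $\mathcal G$ of selections with $\log|\mathcal G|\le Cd^2\iota$ and the following property. For every distribution $p$ and selection $f$, some $g\in\mathcal G$ satisfies $\|p(g-f)\|_\infty\le2/K$.*

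**(b)** *In general, fix a distribution $\tilde p$, a number $\beta>0$ and an integer $\Lambda\ge160d$. There is a family $\mathcal G$ of selections with $\log|\mathcal G|\le Cd^2\Lambda\iota$ and the following property. Let $p$ be a distribution with $p\le2\tilde p+2\beta$ and $\tilde p\le2p+2\beta$, and let $f$ be a selection. Then there is a random $g\in\mathcal G$ with $p(g-f)=e+e'$, where $\mathbb Ee=0$ and, always,*
$$|e_j|\le\frac{120d}\Lambda\big(\mathrm{sd}_p(g_j)+1\big),\qquad|e'_j|\le40d\beta H+\frac1K.$$

*Proof.* Let $W(s)\subseteq R(s)$ be a $1/K$-net in the sup norm with at most $M=(HK)^d$ points. First replace $f$ by a nearest selection of $W$. This changes $pf$ by at most $1/K$, which in (b) we include in $e'$.

(a) Apply Lemma 7. By convexity, each $y(s)$ lies in $R(s)$, so it can be moved to $W(s)$ at a further cost of $1/K$. The resulting selection differs from a member of $\mathcal G_0$ in at most $d$ states. There are at most $|\mathcal G_0|(SM+1)^d$ such selections.

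(b) Let $o\in\{0,\dots,H\}^d$ be a nearest integer vector to $pf$. Define
$$\sigma_j=\max\{1,\lceil p|f_j-o_j|\rceil\},\qquad\rho_j=\max\{\sigma_j/\Lambda,\ \beta H\},$$
$$W'(s)=\{w\in W(s):\ \tilde p(s)|w_j-o_j|\le4\rho_j\text{ for all }j\}.$$
The sets $W'$ depend on $(p,f)$ only through $(o,\sigma)$, which takes at most $(H+1)^{2d}$ values.

Let $T_0=\{s:f(s)\notin W'(s)\}$. If coordinate $j$ witnesses $s\in T_0$, then
$$4\rho_j<2p(s)|f_j(s)-o_j|+2\beta H,$$
so $p(s)|f_j(s)-o_j|>\sigma_j/\Lambda$. Hence $|T_0|\le d\Lambda$. Also, every $w\in W'(s)$ satisfies
$$p(s)|w_j-o_j|\le8\rho_j+2\beta H\le10\rho_j.\tag{2}$$

Lift each point $w$ to $\psi(w)=(w,|w-o|)\in\mathbb R^{2d}$, with coordinatewise absolute values. Apply Lemma 7 to the nonempty sets $\psi(W'(s))$, with weights $p$ outside $T_0$ and zero on $T_0$. States with empty $W'(s)$ belong to $T_0$.

Set $g=f$ on $T_0$, and follow $g_0$ outside $T\cup T_0$. On $T\setminus T_0$, draw $g(s)\in W'(s)$ at random with $\mathbb E\psi(g(s))=y(s)$. Then $\mathbb E[p\psi(g)]=p\psi(f)$. Over all $(p,f)$, the number of possible outcomes $g$ is at most
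$$(H+1)^{2d}(2SM^2+1)^{2d}(SM+1)^{d\Lambda+2d},$$
which gives the size bound.

At most $2d$ states are random. By (2), both $pg_j$ and $p|g_j-o_j|$ are always within $40d\rho_j$ of the corresponding quantities for $f$.

If $\rho_j=\beta H$, put the whole error of coordinate $j$ into $e'_j$ and set $e_j=0$. Otherwise let $e_j=p(g_j-f_j)$. It has mean zero, and $|e_j|\le40d\sigma_j/\Lambda\le\sigma_j/4$. Moreover,
$$\sigma_j-1-\sigma_j/4\le p|g_j-o_j|\le\mathrm{sd}_p(g_j)+\sigma_j/4+1/2.$$
Thus $\sigma_j\le2\,\mathrm{sd}_p(g_j)+3$, which proves the bound on $e_j$. ∎

### B.3 Transferring promises between kernels

Fix $L\ge1$ and a triple with $n\ge1$. Call $v:\mathcal S\to[0,H]$ *accurate* at this triple if, for both orderings $(p,p')$ of $(P,\widehat P)$,
$$|(p-p')v|\le\sqrt{\frac{L\,\mathrm{Var}_{p'}(v)}n}+\frac{HL}n,\qquad\mathrm{Var}_p(v)\le2\mathrm{Var}_{p'}(v)+\frac{H^2L}n.$$

**Lemma 9.** *A function independent of the triple's replay list is accurate with probability at least $1-6e^{-cL}$.*

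*Proof.* Let $\sigma^2=\mathrm{Var}_P(v)$ and $x=cL$. Bernstein's and Hoeffding's inequalities give
$$|(\widehat P-P)v|\le\sqrt{2\sigma^2x/n}+Hx/n,\qquad((\widehat P-P)v)^2\le H^2x/n.$$
The function $(v-Pv)^2$ has variance at most $H^2\sigma^2$. Bernstein's inequality gives $|\widehat P(v-Pv)^2-\sigma^2|\le\sigma^2/2+2H^2x/n$. Hence $|\mathrm{Var}_{\widehat P}(v)-\sigma^2|\le\sigma^2/2+3H^2x/n$. For small $c$, these bounds imply the claim in both orderings. ∎

**Lemma 10 (Transfer).** *Assume the event of Lemma 6, and let $Lu\le1$ and $0\le\gamma\le1/H$. Let $(p,p')$ be an ordering of $(P,\widehat P)$, and let $\pi$ be a promise policy for $w\in\mathcal R(p)$. Suppose that after every history and joint action with $n\ge1$, the following hold for all $j$:*

1. *The function $g_j$ is accurate.*
2. *$p(g-f^a)=e_h+e'_h$, where $|e_{h,j}|\le\gamma(\mathrm{sd}_p(g_j)+1)$ and $|e'_{h,j}|\le HL/n$.*
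3. *If $\gamma>0$, then $\big|\sum_{t\le h}e_{t,j}\big|\le4\gamma H\log(2d)+(4\gamma H)^{-1}\sum_{t\le h}e_{t,j}^2$, where $e_t=0$ at steps with $n=0$.*

*Then*
$$\|J^{p'}(\pi)-w\|_\infty\le C\big(\sqrt{LHu}+(L+H)u+\gamma H\log(2d)\big).$$

*Proof.* Fix $j$ and a $j$-play of $\pi$ under $p'$. Let $\tau$ be the first $h$ with $\sum_{t\le h}H/n_t>1$, or $H+1$ if there is none. Whether $\tau=h$ is known once $a_h$ is drawn. By Lemma 6,
$$\Pr(\tau\le H)\le u,\qquad\mathbb E\sum_{h<\tau}H/n_h\le u.\tag{3}$$

Let $q$ be the function used by Algorithm 2 at step $h$, and define
$$M_h=\sum_{t<h}r_{t,j}+w_{h,j},\qquad M_{h+1/2}=\sum_{t<h}r_{t,j}+q_j(a_h).$$
This process starts at $w_j$ and stays in $[0,H]$. Stop it at time $\tau+1/2$ if $\tau\le H$, and call its last value $M_*$. When $\tau>H$, $M_*$ is the total reward. So $\mathbb EM_*$ is within $Hu$ of the expected total reward.

The increment from $h$ to $h+1/2$ has conditional mean at most zero. Equality holds for the *greedy* play, which always chooses a maximizer in the definition of $F_x(q)_j$.

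For $h<\tau$, the increment from $h+1/2$ to $h+1$ is $g_j(s_{h+1})-pf^a_j$. Its conditional variance is $\sigma_h^2=\mathrm{Var}_{p'}(g_j)$. Its conditional mean is $e_{h,j}+z_h$, where $z_h=e'_{h,j}+(p'-p)g_j$. Therefore
$$\mathbb EM_*-w_j\le\mathbb E\sum_{h<\tau}(e_{h,j}+z_h),\tag{4}$$
with equality for the greedy play.

Put $Z=\mathbb E\sum_{h<\tau}|z_h|$ and $\Sigma=\mathbb E\sum_{h<\tau}\sigma_h^2$. By Jensen's inequality, $(H-M)^2$ does not decrease in conditional expectation in the first half of a step. In the second half it increases by at least $\sigma_h^2-2H|e_{h,j}+z_h|$. Since $|e_{h,j}|\le\gamma(H+1)\le2$, we get
$$\Sigma\le5H^2+2HZ.$$
Accuracy, Cauchy–Schwarz and (3) give
$$Z\le\sqrt{L\Sigma u/H}+2Lu\le\sqrt{5LHu}+Z/2+3Lu.$$
Hence $Z\le2\sqrt{5LHu}+6Lu$ and $\Sigma\le27H^2$.

The variance comparison in the definition of accuracy gives
$$\mathbb E\sum_{h<\tau}e_{h,j}^2\le2\gamma^2(2\Sigma+HLu+H)\le C\gamma^2H^2.$$
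By condition 3, $\mathbb E|\sum_{h<\tau}e_{h,j}|\le C\gamma H\log(2d)$.

Substitute these bounds into (4). Every $j$-play earns at most $w_j$ plus the stated error, and the greedy play earns at least $w_j$ minus that error. ∎

### B.4 Proof of Theorem 3

Set $L=C\kappa\iota$. At triples with $n=0$ we do not round. At all other triples we proceed as follows, with $R=\mathcal R^p_{h+1}$. Nets and heights are chosen by a fixed rule from the sets they belong to.

**Case 1: $\Pi^{\rm M}$, or $\Pi^{\rm H}$ with $\kappa=S$.** Use $g=f^a$ and $\gamma=0$. Apply Lemma 9 to a $1/K$-net of $[0,H]^S$, whose log-cardinality is at most $S\iota$. Moving to the net changes means by at most $1/K$ and variances by at most $4H/K$. Since $n\le K$, all functions are then accurate, after increasing the constant in $L$.

**Case 2: $\Pi^{\rm P}$.** Use Lemma 8(a), with $\gamma=0$. The rounding error is at most $2/K\le HL/n$.

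**Case 3: $\Pi^{\rm H}$ with $\kappa<S$.** The Chernoff bound and the inequality $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$ show that, entrywise,
$$|\sqrt{\widetilde P}-\sqrt P|\le\sqrt{\iota/n},\qquad|\sqrt{\widehat P}-\sqrt P|\le\sqrt{\iota/n}.$$
This holds with probability at least $1-\delta/4$, by a union bound that includes all values $n\le K$. So Lemma 8(b) applies to both kernels, with $\tilde p=\widetilde P_h(\cdot|s,a)$ and $\beta=4\iota/n$. Take $\Lambda=\lceil Cd^2H/\epsilon\rceil$ and $\gamma=120d/\Lambda$. Every outcome of the random rounding then satisfies condition 2 of Lemma 10.

The policy has no coin, so it must choose an outcome deterministically. With $\eta=1/(4\gamma H)$, it chooses the outcome that minimizes
$$\Psi_h=\sum_{j=1}^d\sum_{\pm}\exp\Big(\pm\eta\sum_{t\le h}e_{t,j}-\eta^2\sum_{t\le h}e_{t,j}^2\Big).$$
This choice is a function of the public history. We have $\eta|e_{h,j}|\le1/2$, and $\exp(y-y^2)\le1+y$ for $|y|\le1/2$. Since the random rounding has $\mathbb Ee_h=0$, it satisfies $\mathbb E\Psi_h\le\Psi_{h-1}$. The minimizer therefore keeps $\Psi_h\le\Psi_0=2d$, which implies condition 3.

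**Accuracy in Cases 2 and 3.** The family used at $(h,s,a)$ has log-cardinality $O(\kappa\iota)$. It is determined by the first $K$ episodes and by $\mathcal R^p_{h+1}$. For both choices of $p$, these are independent of the replay list at $(h,s,a)$. By Lemma 9 and a union bound, all coordinates of all members of all these families are accurate with probability at least $1-\delta/4$.

**Conclusion.** The assumption on $K$ gives $u\le c\epsilon^2/(LH)$, and the choice of $\Lambda$ gives $\gamma H\log(2d)\le c\epsilon$. Here $c$ can be made as small as we wish. Lemma 10 therefore bounds the transfer error by $\epsilon$, for both orderings and all initial promises.

The ordering $(\widehat P,P)$ proves the second claim, and places $\mathcal R(\widehat P)$ within $\epsilon$ of $\mathcal R(P)$. The ordering $(P,\widehat P)$ gives the reverse inclusion. ∎

**Remark 11.** If any equilibrium is acceptable, solve the estimated game by backward induction with a fixed tie-breaking rule. The value vector at step $h+1$ is then independent of the replay lists at step $h$. Lemma 10 applies with no rounding and $L=C\iota$, so no factor $\kappa$ is needed.

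## C Proof for Section 4 – Lower Bounds

### C.1 Two indistinguishable priors

For $\theta\in[-1/2,1/2]^k$, define a law on $2k$ *signals* by $P_\theta(j,\pm)=(1\pm\theta_j)/(2k)$. Let $T(\theta)=\|\theta\|_1/k$. For every function $y$ from signals to $[0,1]$,
$$|(P_\theta-P_0)y|\le T(\theta)/2.\tag{5}$$
Call $(j,\operatorname{sign}\theta_j)$ the *favored* signals of $\theta$, with $\operatorname{sign}0=+$. They have total probability $(1+T(\theta))/2$ under $P_\theta$, and $1/2$ under $P_0$.

We use the following result (Cai and Low, 2011, Lemma 1, together with Bernstein's theorem on polynomial approximation of $|x|$). There is $c_0>0$ such that, for every even $\ell\ge2$, two probability measures on $[-1,1]$ have equal moments up to order $\ell$ and first absolute moments differing by at least $3c_0/\ell$.

**Lemma 12.** *Let $k\ge C$, $\ell=2\lceil\log_2k\rceil$ and $\Delta>0$. Suppose $B:=\ell\Delta/c_0\le1/2$. There are priors $\mu_0,\mu_1$ on $[-B,B]^k$ and a number $t\in[\Delta,B]$ such that:*

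- *$T\le t-\Delta$ almost surely under $\mu_0$, and $T\ge t$ almost surely under $\mu_1$.*
- *The two mixture laws of $n_*=\lfloor k\ell/(4eB^2)\rfloor$ samples from $P_\theta$ are within total variation distance $1/20$.*

*In particular, $n_*\ge ck/(\Delta^2\log k)$.*

*Proof.* Scale the two measures to obtain $\nu_0,\nu_1$ on $[-B,B]$ with $\mathbb E_{\nu_1}|x|-\mathbb E_{\nu_0}|x|\ge3\Delta$. Set $t=\mathbb E_{\nu_0}|x|+2\Delta$. Let $\mu_i$ be $\nu_i^{\otimes k}$ conditioned on the required bound on $T$. By Chebyshev's inequality, each conditioning changes the prior by at most $\ell^2/(c_0^2k)$ in total variation.

It remains to compare the product priors. The indices $j$ of the samples have the same law under both. Given the indices, the groups of signs with different $j$ are independent.

A group of $n_j$ signs $\zeta_i$ has density $\sum_I\mathbb E[\theta_j^{|I|}]\prod_{i\in I}\zeta_i$ relative to the uniform law, where $I$ ranges over subsets of the group. By Parseval's identity, the squared $L^2$ distance between its two densities is at most $4\sum_{l>\ell}\binom{n_j}lB^{2l}$.

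Since $\mathbb E\binom{n_j}l=\binom{n_*}lk^{-l}\le(en_*/(kl))^l$, this has expectation at most $4\sum_{l>\ell}4^{-l}$. Each group therefore contributes at most $2^{-\ell}$ to the total variation distance, and all groups together contribute at most $1/k$. For large $k$, we have $1/k+2\ell^2/(c_0^2k)\le1/20$. ∎

### C.2 The common construction

Label each player's actions $0,1,\dots$. The three constructions share the following parts.

- **Waiting state.** The game starts here. Player 1 moves to the root of a tree with action $0$, and otherwise waits. The move is forced at step $\lfloor H/4\rfloor$.
- **Tree.** It is a complete binary tree with between $S/16$ and $S/8$ leaves. Player 1 goes left with action $0$ and right otherwise. Player 2 has no effect before a leaf is reached.
- **Signal states.** There are $2k\le S/2$ of them.
- **Absorbing states.** There are at most five, and one is reached within two steps of the leaf. The state $\langle v_1,v_2\rangle$ pays $(v_1,v_2)$ in each of the last $G=\lfloor H/2\rfloor$ steps. There are no other rewards.

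Since $H\ge C\log S$, absorption precedes the last $G$ steps. We measure values in units of $G$, and put $\epsilon'=\epsilon/G$ and $\Delta=288\epsilon'$.

Certain triples (step, leaf, joint action) are *arms*, each with its own parameter $\theta$. In each construction there are $\mathcal J\ge cHSA$ arms, and an episode uses at most one. In a *null* game, all parameters are drawn independently from $\mu_0$. In an *alternative* game, the parameter of one special arm is drawn from $\mu_1$ instead.

We will verify that, for some number $v$:

> $(\ast)$ Every alternative game has a deterministic Markov Nash equilibrium with welfare at least $v$. In every null game, every $\pi\in\Pi$ with gap at most $\epsilon'$ has welfare at most $v-3\epsilon'$.

**Lemma 13.** *Suppose $(\ast)$ holds. Suppose the laws of $n_*\ge c/\Delta^2$ samples from an arm under the two priors are within total variation distance $1/20$. Then the algorithm in Theorem 5 needs $K\ge\mathcal Jn_*/20$.*

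*Proof.* A correct output has welfare at least $v-\epsilon'$ in an alternative game, and at most $v-3\epsilon'$ in a null game. Estimate its welfare with $C/\Delta^2$ further episodes. This gives a test that is correct with probability at least $2/3$.

Suppose $K<\mathcal Jn_*/20$. Since $\mathcal J$ exceeds a large constant, the test uses at most $\mathcal Jn_*/10$ episodes. Under the null, some arm is then used at most $n_*/10$ times in expectation. It is used more than $n_*$ times with probability at most $1/10$.

Make this arm special. Couple the two experiments so that its first $n_*$ samples agree with probability at least $19/20$, and all other randomness is shared. The two runs then differ with probability at most $3/20$. Correctness requires their answers to differ with probability at least $1/3$, a contradiction. ∎

### C.3 Proof of Theorem 5, part 1

Take $k=\lfloor S/4\rfloor$ and the priors of Lemma 12. The assumption $H\ge C\log S$ ensures $B\le1/2$. The remaining transitions are as follows.

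- **Work.** At a leaf, every joint action with $a_1\ne0$ is an arm. With probability $1/2$ it leads to $\langle0,1\rangle$. Otherwise it leads to a signal drawn from $P_\theta$.
- **Shirk.** If $a_1=0$, the game moves to $\langle t/8,0\rangle$ with probability $1/2$. Otherwise it moves to a signal drawn from $P_0$.
- **Pay.** At a signal, player 2 pays by playing $0$, which leads to $\langle1/4,0\rangle$. His other actions lead to $\langle0,0\rangle$.

Under a Markov policy, the probabilities $y$ of payment at the next step do not depend on the leaf or on the action taken there. Player 1 gets $P_\theta y/8$ from an arm and $t/16+P_0y/8$ from shirking. By (5), her advantage from working is at most $(T(\theta)-t)/16$.

**Alternative.** Player 1 goes to the special arm, and both players play its joint action. Player 2 pays only at the following step, and only at that arm's favored signals.

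Player 1 receives $(1+T)/16\ge(1+t)/16$. Every other choice gives her at most $(1+t)/16$. Player 2 receives $1/2$ whatever he does. This is a Nash equilibrium with $V_1+V_2\ge9/16$.

**Null.** Let $\pi$ be any Markov policy, possibly correlated, and let $\rho$ be its probability of work. Player 1 can sample from her own marginals until the leaf, which preserves the law of the states, and then shirk. This is a mixture of deviations allowed under all three concepts. It gains at least $\rho\Delta/16$.

If the gap is at most $\epsilon'$, then $\rho\le1/4$. Hence $V_1+V_2\le\rho/2+t/16+1/8\le5/16$.

The welfares differ by at least $1/8\ge3\epsilon'$, so $(\ast)$ holds. Lemma 13 gives $K\ge cHSA\cdot S/(\Delta^2\log S)$. ∎

### C.4 Proof of Theorem 5, part 2

Take $k=\lfloor c\kappa_0/\log\kappa_0\rfloor$ and the priors of Lemma 12. For small $c$, we have $k\le S/4$ and $B\le1/(2k)$. Put $\alpha_1=(1+t)/2$ and $\alpha_2=(1-B)/2$.

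- **Exit.** At a leaf, $a_1=0$ leads to $\langle\alpha_1,0\rangle$. If $a_1\ne0$ and $a_2=0$, the game moves to $\langle0,\alpha_2\rangle$.
- **Enter.** Each joint action with $a_1\ne0$ and $a_2=1$ is an arm. It leads to a signal drawn from $P_\theta$.
- **Divide.** At a signal, the game moves to $\langle1,0\rangle$ if both actions are zero, and to $\langle0,1\rangle$ if both are nonzero. Otherwise it moves to $\langle0,0\rangle$.

**Alternative.** The players go to the special arm and use it. At all other pairs of a step and a leaf, both play $0$. At the special arm's favored signals both play $0$, and at the other signals both play $1$.

The payoffs are $(1+T)/2\ge\alpha_1$ and $(1-T)/2\ge\alpha_2$. Deviating at a signal yields zero. By (5), another arm gives player 1 at most $\alpha_1$, as does any other step or leaf. This is a Nash equilibrium with $V_1+V_2=1$.

**Null.** Fix a history-dependent product policy and a history ending at a leaf. Let $v_1,v_2$ be the continuation values, and let $\gamma_1,\gamma_2\ge0$ be the players' best gains from deviating from this point on. Put $\lambda=1-v_1-v_2\ge0$ and $\xi=\lambda+\gamma_1+\gamma_2$. We show that
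$$\xi\ge\Delta/36.\tag{6}$$

Let $x_a$ be player 1's action probabilities, and let $y$ be the probability that player 2 plays $1$. For $a\ne0$, put $p_a=x_ay$, and let $\rho=\sum_{a\neq0}p_a$. An exit has total payoff at most $3/4$. Hence $1-\rho$, $x_0$ and $1-y$ are all at most $4\lambda$.

Let $u_a$ be player 1's value after arm $a$, and let $1-\lambda_a$ be the total value there. Then $\sum_ap_a\lambda_a\le\lambda$.

*Step 1: each $u_a$ is close to a lattice.* At a signal, let $u$ and $u'$ be the probabilities of $\langle1,0\rangle$ and $\langle0,1\rangle$. By independence, $uu'$ equals the product of the two mismatch probabilities. So $\min\{u,u'\}\le(1-u-u')/2$, and $u$ is within $2(1-u-u')$ of $\{0,1\}$.

Averaging over signals, $u_a$ is within $2\lambda_a$ of $P_\theta(E)$ for some set $E$ of signals. By (5), $P_\theta(E)$ is within $(t-\Delta)/2$ of $\frac1{2k}\mathbb Z$. Because $t\le B\le1/(2k)$, the interval
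$$I=[\alpha_1,1-\alpha_2]=\big[\tfrac12+\tfrac t2,\ \tfrac12+\tfrac B2\big]$$
is at distance at least $t/2$ from this lattice. Hence
$$\operatorname{dist}(u_a,I)\ge\Delta/2-2\lambda_a.\tag{7}$$

*Step 2: $v_1$ is close to $I$.* The exit options give $v_1\ge\alpha_1-\gamma_1$ and $v_2\ge(1-x_0)\alpha_2-\gamma_2\ge\alpha_2-2\lambda-\gamma_2$. Since $v_1\le1-v_2$, we have $\operatorname{dist}(v_1,I)\le2\xi$.

*Step 3: the $u_a$ are close to $v_1$.* Player 1 could play $a$ with certainty, so $yu_a\le v_1+\gamma_1$. Thus $u_a\le v_1+4\xi$. Also, $v_1=\sum_ap_au_a+x_0\alpha_1$ gives $\sum_ap_a(v_1-u_a)\le4\xi$. Therefore
$$\sum_ap_a|u_a-v_1|=\sum_ap_a(v_1-u_a)+2\sum_ap_a(u_a-v_1)_+\le12\xi.$$

Multiply (7) by $p_a$ and sum over $a$. Steps 2 and 3 give $\rho\Delta/2\le16\xi$. Since $1-\rho\le4\xi$ and $\Delta\le1$, inequality (6) follows.

Now average (6) over the histories that reach a leaf. Each player can follow the policy until the leaf and deviate afterwards, so $\mathbb E\gamma_i\le\mathrm{Gap}(\pi)$. If the gap is at most $\epsilon'$, then
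$$1-V_1-V_2\ge\Delta/36-2\epsilon'=6\epsilon'.$$
Thus $(\ast)$ holds with $v=1/2$. Lemma 13 gives $K\ge cHSA\cdot k/(\Delta^2\log k)$, which is the claimed bound. ∎

### C.5 Proof of Theorem 5, part 3

At a leaf, each joint action with $a_1\ne0$ is an arm with a scalar parameter $\theta$. It leads to $\langle1,1\rangle$ with probability $(1+\theta)/2$, and to $\langle0,0\rangle$ otherwise. The action $a_1=0$ leads to $\langle0,0\rangle$. Let $\mu_0$ and $\mu_1$ be the point masses at $0$ and $\Delta$.

In the alternative, using the special arm maximizes the common payoff. It is therefore an equilibrium, with welfare $(1+\Delta)/2$. In the null, every policy has welfare at most $1/2$. So $(\ast)$ holds. Pinsker's inequality allows $n_*=\lfloor c/\Delta^2\rfloor$, and Lemma 13 completes the proof. ∎
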